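# A SHORT CONVERGENCE PROOF FOR INDEPENDENT COMPONENT ALIGNMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the main convergence theorem for independent component alignment, a gradient-based multi-task learning method. It rests on one observation: if the matrix of task gradients has condition number at most $C$, then the aligned gradient approximates the ordinary gradient with relative error at most $1-1/C$. Completing a square then gives convergence. The proof is self-contained, removes the original assumption on the task preferences, and improves the original bound by a factor of at least $C$. It also yields a convergence condition for the encoder–decoder variant, which we show can diverge under its original hypotheses.

## 1 INTRODUCTION

Multi-task learning (MTL) fits one model to several losses, so each training step must merge several gradients into one direction. The manuscript *Independent Component Alignment for Multi-Task Learning* (henceforth ICA) does this by lowering all positive singular values of the gradient matrix to the smallest one before taking a weighted sum of the columns. Its main result, Theorem 1, says that this method drives the gradient of the weighted loss to zero for smooth, possibly non-convex tasks.

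The original proof measures progress in terms of the smallest singular value and then works back to the gradient norm. This detour requires the preference vector to keep a projection of length at least $\varepsilon$ on the row space of the gradient matrix.

We look instead at what alignment *removes*. Each singular value loses at most a fraction $1-1/C$ of its size, so the gradient $g$ and the aligned gradient $r$ satisfy
$$\|g-r\|\le(1-1/C)\,\|g\|.$$
A step of admissible size $\alpha$ along any vector $-r$ lowers the loss by at least $\frac{\alpha}{2}(\|g\|^2-\|g-r\|^2)$. These two facts prove the theorem, and each takes one displayed computation (App. A).

This note makes three contributions. *(i)* We prove Theorem 1 of ICA from a single spectral estimate. *(ii)* We drop the projection assumption and sharpen the bound. *(iii)* We extend the argument to encoder–decoder models, where the original statement needs a correction.

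## 2 RELATED WORK

The closest proof is that of ICA (App. B). After the descent lemma, it expands $\langle g,r\rangle$ and $\|r\|^2$ in singular vectors and compares them term by term. It then applies the projection assumption, passes from the smallest singular value to the largest, and bounds the latter below by $\|g\|/\|w\|$. The published paper of the same title (Senushkin et al., 2023) starts its analysis from the same descent lemma. All ICA theorem and equation numbers below refer to the manuscript.

Among general treatments of gradient aggregation, Quinton & Rey (2024) compare the structural properties of several rules, including this one. Hu et al. (2026) give a short convergence template in the tradition of Zoutendijk (1976), in which $\langle g,r\rangle\ge c\|r\|^2$ implies $r\to0$. They pass to stationarity by taking $r$ in the convex hull of the task gradients. An aligned gradient need not lie even in their cone (Sec. 5.2), so applying the template here takes a second estimate, such as $\|g\|\le C\|r\|$. Table 1 compares these routes, the shortest we know of, with ours.

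Gradient descent with relative error is classical (Polyak, 1987, Sec. 4.2.3; de Klerk et al., 2020). Our step of completing the square is standard: it gives the noiseless case of the modified descent lemma of Ajalloeian & Stich (2020, Sec. 4.1), and we reprove it in full. What we add, and have not seen elsewhere, is the observation that alignment is a relative error of this kind.

Table 1: Facts about alignment used in addition to smoothness and telescoping.

| Route | Facts used | Needs $\varepsilon$ |
|---|---|---|
| ICA, Eqs. (14)–(17) | two expansions and four successive bounds | yes |
| Template of Hu et al. (2026), adapted | an inner-product bound and a norm comparison | no |
| This note | one norm comparison | no |

## 3 PROBLEM FORMULATION AND NOTATION

Let $\mathcal L^1,\dots,\mathcal L^T:\mathbb R^n\to\mathbb R$ be differentiable task losses, and fix a preference vector $w\in\mathbb R^T$. Vector norms are Euclidean. The total loss and the gradient matrix are
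$$\mathcal L=\sum_{i=1}^T w_i\mathcal L^i,\qquad G_\theta=\big(\nabla\mathcal L^1(\theta),\dots,\nabla\mathcal L^T(\theta)\big),$$
so that $\nabla\mathcal L(\theta)=G_\theta w$.

For a matrix $G$ of rank $R\ge1$, we write $G=U\Sigma V^\top$ for a compact singular value decomposition, as in App. B of ICA. Here $U$ and $V$ have orthonormal columns, and $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_R)$ with $\sigma_1\ge\dots\ge\sigma_R>0$. Full rank is not assumed.

## 4 ALIGNMENT AS A RELATIVE ERROR

We recall the objects introduced in ICA.

**Definition 1** (Dominance rate and alignment). *For $G\ne0$, put*
$$\mathcal D(G)=\sigma_1/\sigma_R,\qquad \mathcal A(G)=\sigma_R\,UV^\top .$$
*Put also $\mathcal D(0)=1$ and $\mathcal A(0)=0$. The $\theta$-aligned gradient is $\mathcal A(G_\theta)w$.*

### 4.1 MODEL-AGNOSTIC CONVERGENCE

The main theorem takes the following form. Its proof is in App. A.

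**Theorem 1.** *Let $\mathcal L$ be bounded below with a $\Lambda$-Lipschitz gradient, let $0<\alpha\le1/\Lambda$, and let*
$$\theta_{t+1}=\theta_t-\alpha\,\mathcal A(G_{\theta_t})w .$$
*If $\mathcal D(G_{\theta_t})\le C$ for all $t$, then*
$$\mathcal L(\theta_t)-\mathcal L(\theta_{t+1})\ge\frac{\alpha}{2C}\,\|\nabla\mathcal L(\theta_t)\|^2. \tag{1}$$
*Consequently $\mathcal L(\theta_t)$ converges, $\nabla\mathcal L(\theta_t)\to0$, and for every $N\ge1$,*
$$\min_{0\le t<N}\|\nabla\mathcal L(\theta_t)\|^2\le\frac{2C\,(\mathcal L(\theta_0)-\inf\mathcal L)}{\alpha N}. \tag{2}$$

**Relation to the original statement.** Lower bounded tasks with Lipschitz gradients and nonnegative preferences give a total loss of the required kind. The wording in ICA leaves three points open, and we read each as its proof does.

1. *The dominance bound holds along the trajectory.* The "initial" dominance rate of ICA is the rate before alignment, and its proof uses the bound at every step. A bound at $t=0$ alone does not give stationarity (Example 1). The loss values converge with no bound at all (App. A).
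2. *The constant $\Lambda$ belongs to the total loss.* This is how the original proof defines it. A common Lipschitz constant of the task gradients also serves when $\|w\|_1\le1$, but not for general $w$ (Example 2).
3. *Convergence concerns the loss and its gradient,* as in Eq. (18) of ICA. The iterates need not converge, since the single task $\log(1+e^{-\theta})$ meets every hypothesis and has no stationary point.

Theorem 1 therefore contains the original theorem, and it is stronger in two ways.

First, with $C$ an upper bound on the dominance rate, the original proof gives the coefficient $\alpha\varepsilon^2/(2C^2\|w\|^2)$ in (1). Since $\varepsilon\le\|w\|$, ours is at least $C$ times larger.

Second, we do not assume $\|V^\top w\|\ge\varepsilon$. That assumption implies $\|\nabla\mathcal L\|\ge\varepsilon\sigma_R\ge\varepsilon\sigma_1/C$, so it confines the theorem to trajectories on which *every* task gradient tends to zero. Theorem 1 also allows limits at which nonzero task gradients cancel.

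### 4.2 CONVERGENCE FOR ENCODER–DECODER NETWORKS

Suppose that the losses depend on $\theta$ through a shared representation $Z$. Then $G_\theta=JG_Z$, where $J$ is the transposed Jacobian of $Z$ and $G_Z$ holds the task gradients with respect to $Z$.

**Definition 2** ($Z$-aligned, from ICA). *The $Z$-aligned gradient is $J\mathcal A(G_Z)w$.*

An injective linear map increases relative error by at most its condition number. Hence the same proof applies.

**Theorem 2.** *Let $\mathcal L$ and $\alpha$ be as in Theorem 1, and run gradient descent with the $Z$-aligned gradient. Suppose there is $\rho<1$ such that, at every iterate, $J$ has full column rank and*
$$\mathcal D(J)\,\big(1-1/\mathcal D(G_Z)\big)\le\rho. \tag{3}$$
*Then the conclusions of Theorem 1 hold with $C=1/(1-\rho)$.*

In the case $J^\top J=\lambda I$ that motivates the variant, (3) only asks that $\mathcal D(G_Z)$ be bounded. Theorem 2 of ICA claims convergence with arbitrary finite bounds on $\mathcal D(J)$ and $\mathcal D(G_Z)$. Example 3 refutes that claim.

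## 5 EXAMPLES

The examples below mark the limits of the theorems and are not used in the proofs. Each has two convex quadratic tasks and $\theta=(x,y)$. In each, $V$ is square along the trajectory, so the original projection assumption holds with $\varepsilon=\|w\|$.

### 5.1 SYNTHETIC TWO-TASK PROBLEMS

**Example 1 (dominance bounded only at the start).** Take $\mathcal L^1=x^2/2$, $\mathcal L^2=y^2/2$, $w=(1,1)$ and $\alpha=1/2$. For $x>y>0$ we have $G_\theta=\operatorname{diag}(x,y)$, and the aligned gradient is $(y,y)$. Starting from $(2,1)$, where the dominance rate is $2$, the iterates are $(1+2^{-t},2^{-t})$. Thus $\nabla\mathcal L(\theta_t)\to(1,0)\ne0$.

**Example 2 (the smoothness constant).** Take $\mathcal L^{1,2}=\frac12\big(x^2+(y\mp1)^2\big)$ and $w=(1,1)$. Each task gradient is $1$-Lipschitz. At $(\pm1,0)$ the two gradients are orthogonal and of equal length, so $\mathcal D=1$ and the aligned gradient equals $\nabla\mathcal L=(\pm2,0)$. With $\alpha=1$, the method alternates between these two non-stationary points forever.

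### 5.2 A DIVERGENT ENCODER–DECODER PROBLEM

**Example 3.** Take $w=(1,1)$ and
$$J=\begin{pmatrix}-5&4\\1&-1\end{pmatrix},\quad Z=(z_1,z_2)=J^\top\theta,\quad \mathcal L^1=\tfrac12(3z_1+4z_2)^2,\quad \mathcal L^2=\tfrac1{32}(4z_1+9z_2)^2 .$$
At $\theta=(x,0)$ with $x>0$, we have $Z=(-5x,4x)$ and
$$G_Z=x\begin{pmatrix}3&4\\4&9\end{pmatrix}.$$
This matrix is symmetric with eigenvalues $11x$ and $x$, so $\mathcal D(G_Z)=11$ and $\mathcal A(G_Z)=xI$. The $Z$-aligned gradient is $xJw=(-x,0)$. From $\theta_0=(1,0)$, every step size $\alpha>0$ therefore gives
$$\theta_t=\big((1+\alpha)^t,0\big),\qquad \mathcal L(\theta_t)=\tfrac{17}{2}(1+\alpha)^{2t}\to\infty .$$

Since $J$ is constant and invertible, all hypotheses of Theorem 2 of ICA hold for small $\alpha$. The step that fails there is Eq. (23), which replaces $J^\top J$ by its least eigenvalue in a bilinear form with two different arguments.

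This example also shows that alignment can leave the cone of the task gradients, because $(1,1)=\frac5{11}(3,4)-\frac1{11}(4,9)$.

## 6 DISCUSSIONS AND CONCLUSIONS

Under bounded dominance, independent component alignment is gradient descent on the weighted loss with a relative error bounded away from one. This fact alone gives its convergence theorem, at any rank and with no projection condition on the preferences. It also explains why the encoder–decoder variant needs more care: an ill-conditioned encoder can amplify the error until the update points uphill. Our results concern exact task gradients and updates without momentum.

## REFERENCES

A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

Anonymous (ICA). Independent component alignment for multi-task learning. Manuscript submitted for double-blind review.

E. de Klerk, F. Glineur, and A. B. Taylor. Worst-case convergence analysis of inexact gradient and Newton methods through semidefinite programming performance estimation. *SIAM Journal on Optimization*, 2020. arXiv:1709.05191.

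Z. Hu, K. Ho, and Y. Yu. A unified framework for gradient aggregation in multi-objective optimization. arXiv:2605.30452, 2026.

B. T. Polyak. *Introduction to Optimization*. Optimization Software, 1987.

P. Quinton and V. Rey. Jacobian descent for multi-objective optimization. arXiv:2406.16232, 2024.

D. Senushkin, N. Patakin, A. Kuznetsov, and A. Konushin. Independent component alignment for multi-task learning. In *CVPR*, pp. 20083–20093, 2023, with supplemental material.

G. Zoutendijk. *Mathematical Programming Methods*. North-Holland, 1976.

## APPENDIX

## A PROOFS OF THEOREMS

**Synopsis.** We bound the relative error of alignment and then complete a square. The only outside facts used are the existence of the singular value decomposition, the Cauchy–Schwarz inequality, and the fundamental theorem of calculus.

**Lemma 1.** *For every matrix $G$ and vector $w$,*
$$\|Gw-\mathcal A(G)w\|\le\big(1-1/\mathcal D(G)\big)\,\|Gw\| .$$

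*Proof.* The case $G=0$ is trivial. Otherwise $U$ preserves norms and $0\le\sigma_i-\sigma_R\le(1-\sigma_R/\sigma_1)\,\sigma_i$ for each $i$. Comparing coordinates gives
$$\|Gw-\mathcal A(G)w\|=\|(\Sigma-\sigma_RI)V^\top w\|\le\Big(1-\frac{\sigma_R}{\sigma_1}\Big)\|\Sigma V^\top w\|=\Big(1-\frac{\sigma_R}{\sigma_1}\Big)\|Gw\|.\qquad\square$$

*Proof of Theorem 1.* Put $g=\nabla\mathcal L(\theta_t)$, $r=\mathcal A(G_{\theta_t})w$ and $\rho=1-1/C$. By Lemma 1, $\|g-r\|\le\rho\|g\|$. Since $\|\nabla\mathcal L(\theta_t-sr)-g\|\le s\Lambda\|r\|$ for $s\ge0$, and $\alpha\Lambda\le1$,
$$
\begin{aligned}
\mathcal L(\theta_t)-\mathcal L(\theta_{t+1})
&=\int_0^\alpha\langle\nabla\mathcal L(\theta_t-sr),r\rangle\,ds
\;\ge\;\alpha\langle g,r\rangle-\frac\alpha2\|r\|^2\\
&=\frac\alpha2\big(\|g\|^2-\|g-r\|^2\big)
\;\ge\;\frac\alpha2(1-\rho^2)\|g\|^2 .
\end{aligned}\tag{4}
$$
As $1-\rho^2\ge1-\rho=1/C$, this proves (1). The losses are thus non-increasing and bounded below, so they converge. Summing (1) gives $\sum_t\|\nabla\mathcal L(\theta_t)\|^2\le2C(\mathcal L(\theta_0)-\inf\mathcal L)/\alpha$, which implies both $\nabla\mathcal L(\theta_t)\to0$ and (2). $\square$

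Without any dominance bound, (4) still holds with $\rho=1$, so the loss values still converge.

*Proof of Theorem 2.* Now $g=JG_Zw$ and $r=J\mathcal A(G_Z)w$. Full column rank gives $\|G_Zw\|\le\|g\|/\sigma_{\min}(J)$. By Lemma 1 and (3),
$$\|g-r\|\le\sigma_{\max}(J)\big(1-1/\mathcal D(G_Z)\big)\|G_Zw\|\le\rho\|g\| .$$
This is the only property of $r$ used in (4), so the rest of the preceding proof applies unchanged. $\square$
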